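\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sV}{\mathscr{V}}

\begin{document}

\begin{center}
{\Large\textbf{Chaos in Underdamped Langevin Dynamics\\[3pt]
and the Failure of Common-Noise Couplings}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Unbiased estimators built on the underdamped Langevin dynamics drive two trajectories with the same Brownian motion and rely on their drawing together. We prove that at low friction this fails for all but exceptional targets, in every dimension, whether or not the target is log-concave. Let $\lambda(\kappa)$ be the top Lyapunov exponent at friction $\kappa$ for the target $e^{-U}$ on $\R^d$. If $U$ is real analytic, then $\lambda(\kappa)/\kappa\to+\infty$ as $\kappa\to0$, unless $2(U(X)-\min U)$ has exactly the $\chi^2_d$ law that it has for a Gaussian target. No bracket condition is required, and nothing is assumed about the underlying Hamiltonian flow. For generic smooth $U$ we prove that $\lambda(\kappa)\ge c\kappa^{1/3}$. Under growth conditions, we deduce that trajectories with common noise stay apart, and that the meeting time in the estimator of Ruzayqat, Chada and Jasra grows exponentially with the discretization level. For logistic regression, the double well and the lattice Ginzburg--Landau model, the exponent is positive at low friction and negative at high friction.

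\medskip
\noindent\textbf{Key words}: Underdamped Langevin dynamics, Lyapunov exponents, synchronization by noise, couplings, unbiased estimation\\
\textbf{AMS subject classifications}: 37H15, 60H10, 65C05, 65C40, 82C31
\end{abstract}

\section{Introduction}

We consider a probability density proportional to $e^{-U}$ on $\R^d$ and the underdamped Langevin dynamics that samples it. A simulation of this dynamics is biased by its finite length and by its step size. Such biases can be removed by telescoping sums \cite{GR,JOA}, provided that two copies of the process can be coupled so that they end up close. Ruzayqat, Chada and Jasra \cite{RCJ} proposed a particularly simple coupling. The two copies receive the same noise, and an occasional maximal coupling of one step makes them equal once they are near. The later UBUBU estimator \cite{CLPW} also rests on common noise.

In \cite{RCJ} the success of the coupling is an assumption. The method is tested on a logistic regression, a double well and a Ginzburg--Landau model. The authors report that it performs well when the noise, and with it the friction, is large, and that it can collapse when they are small. This raises a basic question. \emph{For which targets and frictions does common noise bring two trajectories together?} The low-friction case is the important one, since inertia is the reason for preferring this dynamics to the overdamped one.

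For Gaussian targets common noise works at every friction. For strongly convex $U$ with bounded Hessian it works when the friction is large \cite{CCBJ,Mon}. Monmarch\'e \cite{Mon} showed that a restriction on the friction is needed for contraction along every noise path in a fixed norm. That is a worst-case property, and its failure does not prevent typical trajectories from converging. Results for non-convex potentials use couplings with a reflection component \cite{EGZ,SW}, and limits on the efficiency of Markovian couplings for quadratic potentials are given in \cite{BCS}. For overdamped dynamics, common noise is known to synchronize many non-convex systems \cite{FGS}. For systems with inertia, a transition between synchronization and chaos has long been observed numerically \cite{FH,UAV}.

The quantity that governs the question is the top Lyapunov exponent, and positive lower bounds on such exponents are hard to obtain. For perturbed Hamiltonian systems with one degree of freedom, Baxendale and Goukasian \cite{BG}, building on \cite{PW}, found a positive exponent of order $\kappa^{1/3}$ in our notation. See \cite{CE} for another planar model. In higher dimensions the closest result is that of Bedrossian, Blumenthal and Punshon-Smith \cite{BBPS}. They treat weakly damped systems with a bilinear drift, such as Lorenz 96, and show that the ratio of the exponent to the damping tends to infinity. Their proof needs H\"ormander's condition on the projective bundle, and it obtains shear from the scaling symmetry of a bilinear drift. A general potential has no such symmetry, and its Hamiltonian flow may mix regular and irregular motion in an unknown way.

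\subsection{Contributions}

We show that the collapse is a property of the dynamics itself, and that it is nearly universal.
\begin{enumerate}
\item For every confining analytic potential, under a mild integrability condition, the exponent is positive at all small frictions unless the potential energy has exactly the law it has for a Gaussian target (Theorem \ref{thm:main}). We are not aware of an earlier proof of positivity for a Langevin dynamics that does not reduce to one degree of freedom.
\item Under an open and dense condition on the Taylor coefficients of $U$ at one local minimum, the exponent is at least $c\kappa^{1/3}$ in every dimension (Theorem \ref{thm:rate}). This is the power found in the plane in \cite{BG}.
\item A positive exponent keeps trajectories with common noise apart. For potentials with bounded Hessian it makes the meeting times of \cite{RCJ} exponentially large in the level (Theorem \ref{thm:couple}).
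\item The exponent changes sign with the friction in each of the three models of \cite{RCJ} (Proposition \ref{prop:ex}).
\end{enumerate}

\subsection{Outline}

Section \ref{sec:approach} sets up the problem and describes the method. Section \ref{sec:theory} contains the assumptions and the main results, Section \ref{sec:ex} treats the three models, and Section \ref{sec:conc} lists what remains open. The proofs are in the appendix.

\section{Approach}\label{sec:approach}

We first fix notation and recall the dynamics and its coupling. We then explain the ideas of the proofs and where they come from.

\subsection{Notations}

States are written $z=(x,v)\in\R^{2d}$ and tangent vectors $\xi=(p,q)\in\R^{2d}$. The unit sphere of $\R^{2d}$ is $\Sp$, and $\Omega(\xi,\xi')=p\cdot q'-q\cdot p'$ is the symplectic form. We write $\mu(f)=\int f\,d\mu$, $\Ind_A$ for an indicator, $\|\cdot\|$ for the operator norm and $\phi$ for the standard Gaussian density on $\R^d$. The positive constants $c,C$ may change from line to line. For an $\R^d$-valued function $g$ of $v$ and other variables, we set
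$$
\cD g=\operatorname{div}_v g-v\cdot g .
$$

\subsection{Framework}

The underdamped Langevin dynamics $Z_t=(X_t,V_t)$ with friction $\kappa>0$ is
\begin{equation}\label{eq:sde}
dX_t=V_t\,dt,\qquad dV_t=-\big(\nabla U(X_t)+\kappa V_t\big)dt+\sigma\,dB_t,\qquad \sigma^2=2\kappa .
\end{equation}
Let $H(z)=U(x)+|v|^2/2$ and $\pi\propto e^{-H}$, with position marginal $\pi_X$. We use the following standard facts, valid under (A1) below; see \cite{MSH,Pav}. The process does not explode and has transition densities. Its only invariant probability is $\pi$. If $Z_0\sim\pi$, then $(X_{T-s},-V_{T-s})_{s\le T}$ has the same law as $(Z_s)_{s\le T}$.

An infinitesimal perturbation of the initial state is propagated by the matrix $J_t$, where
$$
\dot J_t=A_\kappa(X_t)J_t,\qquad J_0=I_{2d},\qquad
A_\kappa(x)=\begin{pmatrix}0&I_d\\-\nabla^2U(x)&-\kappa I_d\end{pmatrix}.
$$
For $Z_0\sim\pi$, the subadditive ergodic theorem gives the top Lyapunov exponent
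$$
\lambda(\kappa)=\lim_{t\to\infty}\frac1t\log\|J_t\|\qquad\text{almost surely and in }L^1 .
$$

For $\kappa=0$, equation \eqref{eq:sde} defines the Hamiltonian flow $\Phi_t(z)=(x_t,v_t)$, and $J_t=D\Phi_t(z)$. The \emph{lifted process} is $(Z_t,\xi_t)$ on $\R^{2d}\times\Sp$, with $\xi_t=J_t\xi_0/|J_t\xi_0|$. We extend functions on $\Sp$ to be homogeneous of degree zero. The generator of the lifted process is then
\begin{equation}\label{eq:gen}
\cL_\kappa=\cL_0+\kappa\,(\Delta_v-v\cdot\nabla_v-q\cdot\nabla_q),
\end{equation}
where $\cL_0$ is the derivative along the lifted Hamiltonian flow.

\subsection{The Common-Noise Coupling}\label{sec:coupling}

The common-noise coupling is a pair $(Z_t,\tilde Z_t)$ of solutions of \eqref{eq:sde} with the same $B$.

The version in \cite{RCJ} is discrete. At level $l$ one uses the Euler scheme with step $\Delta_l=2^{-l}$, with an additional Brownian noise of intensity $\sigma_l\to0$ in the position. Let $K_l$ be its kernel over one unit of time. The coupled chains $(Z^l_n,\tilde Z^l_n)$ each move according to $K_l$. Within each unit of time they share all Gaussian increments, except possibly those of the last step, where a maximal coupling may be used. We need no other property of the coupling. To start, one draws $(z,\tilde z)$ from a law which we take to be independent of $l$, and sets $Z^l_0\sim K_l(z,\cdot)$ and $\tilde Z^l_0=\tilde z$. The estimator simulates both chains until the meeting time
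$$
\tau_l=\inf\{n\ge1: Z_n^l=\tilde Z_n^l\}.
$$

\subsection{Method}

The starting point is that a small exponent forces the stationary direction $\xi$ to depend regularly on the velocity. More precisely, its Fisher information in $v$ is at most $d+2d\lambda(\kappa)/\kappa$. This is an inequality version of an identity in \cite{BBPS}, which descends from the entropy formulas of \cite{Fur,Led,Bax}. We derive it by time reversal, in the manner of \cite{Fol}, so that the lifted process need not have a density. As in \cite{BBPS}, if $\lambda(\kappa)/\kappa$ stays bounded we can pass to the limit. We obtain a law of directions which is regular in $v$ and invariant under the Hamiltonian flow.

The new part is a rigidity theorem for such a law. Draw two directions $\xi,\xi'$ independently at the same state $z$. The quantity
$$
R=\frac{(\nabla H(z)\cdot\xi)\,(\nabla H(z)\cdot\xi')}{\Omega(\xi,\xi')}
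$$
is conserved by the flow, and it is a quadratic polynomial in $v$. Together with regularity in $v$, these two facts give an $L^1$ bound on certain transported tangent vectors, uniformly in time. On the other hand, trajectories with different mean action force tangent vectors to grow linearly in $L^1$. The link between action and growth is familiar in symplectic geometry \cite{Pol}. It follows that almost all trajectories have the same mean action, and this determines the law of $U(X)$.

For the rate $\kappa^{1/3}$ we work near the KAM tori, with the scaling of \cite{PW}. Shear confines a fixed fraction of the directions to within $O(\kappa^{1/3})$ of the hyperplane $\nabla H(z)^\perp$. This hyperplane moves with $v$, so the Fisher information is at least of order $\kappa^{-2/3}$.

\section{Theoretical Properties}\label{sec:theory}

We now state the assumptions, discuss them and give the main results. The first assumption is in force throughout. Each of the others belongs to one theorem.

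\subsection{Assumptions}

\begin{itemize}
\item[(\textbf{A1})] $U\in C^\infty(\R^d)$, $U(x)\to\infty$ as $|x|\to\infty$, and $\int(1+\|\nabla^2U\|)e^{-U}dx<\infty$.
\item[(\textbf{A2})]
\begin{enumerate}
\item $U$ is real analytic.
\item For $X\sim\pi_X$, the law of $2(U(X)-\min U)$ is not $\chi_d^2$.
\end{enumerate}
\item[(\textbf{A3})] $U$ has a local minimum $x_*$ at which its Hessian has eigenvalues $\omega_1^2,\dots,\omega_d^2>0$, with $k\cdot\omega\ne0$ for all $k\in\mathbb{Z}^d$ such that $0<\sum_i|k_i|\le4$. In the fourth-order Birkhoff normal form $U(x_*)+\omega\cdot I+\frac12I\cdot\mathsf{T}I$ of $H$ at $(x_*,0)$, where $I$ is the vector of actions, the matrix $\mathsf{T}$ is invertible.
\item[(\textbf{A4})]
\begin{enumerate}
\item $\nabla^2U$ grows at most polynomially and $\pi$ has moments of all orders.
\item $\nabla^2U$ is bounded and $x\cdot\nabla U(x)\ge c|x|^2-C$.
\end{enumerate}
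\end{itemize}

\subsection{Discussion of Assumptions}

Assumption (A1) ensures that $\lambda(\kappa)$ is defined. Condition (A2) 2.\ fails if and only if
\begin{equation}\label{eq:vol}
e^{-d/2}\,\mathrm{Leb}\{x:U(x)\le\min U+e\}\quad\text{is constant in the energy } e>0 .
\end{equation}
It therefore holds whenever $U(x)/|x|^2$ tends to $0$ or to $\infty$ at infinity, and whenever $\mathrm{Var}(U(X))\ne d/2$.

Assumption (A3) is the usual hypothesis of the KAM theorem at an elliptic equilibrium. It is an open condition on the Taylor coefficients of orders two to four. It is also dense: adding $\epsilon\sum_ix_i^4$ in normal-mode coordinates adds $\epsilon$ times a positive diagonal matrix to $\mathsf{T}$.

The growth conditions (A4) are used only to pass from the exponent to pairs of trajectories. The second one makes the Euler scheme stable.

\subsection{Main Results and Implications}

\begin{theorem}\label{thm:main}
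Assume (A1) and (A2). Then
$$
\lim_{\kappa\to0}\frac{\lambda(\kappa)}{\kappa}=+\infty .
$$
In particular $\lambda(\kappa)>0$ for all sufficiently small $\kappa>0$.
\end{theorem}

\begin{theorem}\label{thm:rate}
Assume (A1) and (A3). Then there are $c,\kappa_0>0$ such that $\lambda(\kappa)\ge c\,\kappa^{1/3}$ for all $\kappa\in(0,\kappa_0)$.
\end{theorem}

\begin{theorem}\label{thm:couple}
Assume (A1), and let $\kappa>0$ be such that $\lambda(\kappa)>0$.
\begin{enumerate}
\item Assume (A4) 1. If $(Z_0,\tilde Z_0)$ has a joint Lebesgue density, the common-noise coupling satisfies
$$
\lim_{r\to0}\ \limsup_{T\to\infty}\ \frac1T\int_0^T\PP\big(|Z_t-\tilde Z_t|\le r\big)\,dt=0 .
$$
\item Assume (A4) 2. There is $\alpha>0$ such that the meeting times of Section \ref{sec:coupling} satisfy
$$
\lim_{l\to\infty}\PP\big(\tau_l\le2^{\alpha l}\big)=0 .
$$
\end{enumerate}
\end{theorem}

Thus at low friction the differences $Z_t-\tilde Z_t$, on which the telescoping estimators rely, do not tend to zero. Strong log-concavity does not prevent this, and refining the step size makes the meeting time longer. The cost analysis of \cite{RCJ} takes $\E[\tau_l]$ to be bounded in $l$. In the setting of part 2 it is at least of order $\Delta_l^{-\alpha}$. Couplings that use reflection at distances of order one, such as those of \cite{EGZ,SW}, are not affected by these results.

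\begin{rem}\label{rem:iso}
In Theorem \ref{thm:main} one cannot replace (A2) 2.\ by ``$\pi_X$ is not Gaussian''. Take $d=1$ and $U(x)=y^2/2$, where $x=y+\frac12\sqrt{1+y^2}$. This potential is analytic, and its derivatives of orders two to four are bounded. Since $dx/dy-1$ is odd in $y$, every orbit has period $2\pi$, so $\Phi_{2\pi}$ is the identity. It\^o's formula for $|D\Phi_{2\pi-t}(Z_t)J_t\xi|^2$ gives, for $\kappa\le1$,
$$
\E\big[|J_{2\pi}\xi|^2\,\big|\,Z_0=z\big]\le\big(1+C\kappa(1+|z|)\big)|\xi|^2 .
$$
Apply this to the columns of $J_{2\pi n}$. Jensen's inequality and stationarity show that the expected logarithm of the Hilbert--Schmidt norm grows by at most $C\kappa$ per period. Hence $\lambda(\kappa)\le C\kappa$.
\end{rem}

\section{Examples}\label{sec:ex}

We apply the results to the three models of \cite{RCJ}, in arbitrary dimension. All are analytic and satisfy (A1) and (A4) 1.

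\subsection{Bayesian Logistic Regression}

Given covariates $a_i\in\R^d$, not all zero, labels $y_i\in\{0,1\}$ and a prior covariance $\Sigma$, let
$$
U(x)=\tfrac12x\cdot\Sigma^{-1}x+\sum_{i=1}^n\big\{\log(1+\exp(a_i\cdot x))-y_i\,a_i\cdot x\big\}.
$$
Let $x_*$ be the minimizer. Up to a common factor, the quantity in \eqref{eq:vol} tends to $\det(\nabla^2U(x_*))^{-1/2}$ at low energy and to $\det(\Sigma^{-1})^{-1/2}$ at high energy. These differ, because $\nabla^2U(x_*)-\Sigma^{-1}$ is positive semi-definite and non-zero. So (A2) holds, as does (A4) 2.

\subsection{Double-Well Model}

Here $U(x)=\frac14|x|^4-\frac12|x|^2$. Since $U(x)/|x|^2\to\infty$, (A2) holds.

\subsection{Ginzburg--Landau Model}

On any finite graph, and for $b_1\in\R$, $b_2>0$ and $b_3\ge0$, let
$$
U(x)=\sum_i\big(b_1x_i^2+b_2x_i^4\big)+b_3\sum_{i\sim j}(x_i-x_j)^2 .
$$
Again (A2) follows from the quartic growth. On a periodic lattice the frequencies at the global minima are repeated, so it is useful that Theorem \ref{thm:main} has no non-resonance condition.

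\subsection{Results and Discussion}

\begin{prop}\label{prop:ex}
For each of the three models there are $0<\kappa_0\le\kappa_1<\infty$ such that $\lambda(\kappa)>0$ for $0<\kappa<\kappa_0$ and $\lambda(\kappa)<0$ for $\kappa>\kappa_1$.
\end{prop}

Since $\sigma^2=2\kappa$, the two regimes agree with the dependence on $\sigma$ reported in \cite{RCJ}. For $\kappa<\kappa_0$, part 1 of Theorem \ref{thm:couple} applies to all three models, and part 2 applies to logistic regression.

\section{Conclusion}\label{sec:conc}

At low friction the underdamped Langevin dynamics is chaotic for all but exceptional targets. Gaussian targets are among the exceptions, so they are a misleading test case for methods based on common noise.

Several questions remain. The proof of Theorem \ref{thm:main} uses compactness, and gives neither a value for the critical friction nor its dependence on the dimension. We do not know whether $\lambda$ changes sign only once. Condition (A2) 2.\ is sufficient, but we have not classified the potentials with $\lambda(\kappa)=O(\kappa)$. Finally, Theorem \ref{thm:couple} concerns the coupling and its cost, and we have not estimated the variance of the level increments in \cite{RCJ}.

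\appendix
\section{Proofs}

\subsection{An Information Inequality}

\begin{lem}\label{lem:info}
Let $\kappa>0$ and $\cI(\kappa)=d+2d\lambda(\kappa)/\kappa$. The lifted process has a stationary law $\mu_\kappa$, with $z$-marginal $\pi$, such that
\begin{equation}\label{eq:info}
\mu_\kappa(\cD g)^2\le\cI(\kappa)\,\mu_\kappa(|g|^2)
\end{equation}
for every smooth $g:\R^{2d}\times\Sp\to\R^d$ with $g$ and $\nabla_vg$ bounded.
\end{lem}

\begin{proof}
By a cutoff argument we may take $g$ compactly supported. Fix $T$. We compare two laws for the lifted path on $[0,T]$, under both of which $Z$ is stationary. Under $\PP$, the direction $\xi_0$ is uniform on $\Sp$ and independent of $Z$. Under $\mathbb{Q}$, the same is true of $\xi_T$. The map $\xi\mapsto J\xi/|J\xi|$ on $\Sp$ has Jacobian $|\det J|/|J\xi|^{2d}$, and $\det J_T=e^{-d\kappa T}$. Thus the two laws are equivalent, with $d\PP/d\mathbb{Q}=e^{d\kappa T}|J_T\xi_0|^{2d}$, and
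\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP\,|\,\mathbb{Q})\le d\kappa T+2d\,\E\log\|J_T\| .
\end{equation}

Under $\mathbb{Q}$, the process $(X_{T-s},-V_{T-s})$ solves \eqref{eq:sde} with a Brownian motion $\bar B$. This remains true in its filtration enlarged by $\xi_T$, to which $\xi_{T-s}$ is adapted. Comparing the forward and reversed equations gives, for $t<t'$,
$$
\bar B_{T-t}-\bar B_{T-t'}=B_{t'}-B_t-\sigma\int_t^{t'}V_s\,ds .
$$
Write $g_t=g(Z_t,\xi_t)$. The It\^o sums for $\int_0^Tg_{T-s}\cdot d\bar B_s$ evaluate $g$ at right endpoints in forward time. Since $X$ and $\xi$ have finite variation, their limit in $\PP$-probability is given by
\begin{equation}\label{eq:fb}
\int_0^Tg_{T-s}\cdot d\bar B_s=\int_0^Tg_t\cdot dB_t+\sigma\int_0^T\cD g(Z_t,\xi_t)\,dt .
\end{equation}
Set $N=\sigma\int_0^Tg_{T-s}\cdot d\bar B_s-\frac12\sigma^2\int_0^T|g_t|^2dt$. Then $\E_{\mathbb{Q}}e^N=1$, so $\E_\PP N\le\mathrm{KL}(\PP\,|\,\mathbb{Q})$. Let $\mu^T$ be the average over $t\in[0,T]$ of the law of $(Z_t,\xi_t)$ under $\PP$. By \eqref{eq:KL} and \eqref{eq:fb},
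$$
2\kappa\,\mu^T\big(\cD g-\tfrac12|g|^2\big)\le d\kappa+2d\,T^{-1}\E\log\|J_T\| .
$$
The laws $\mu^T$ have $z$-marginal $\pi$, so they are tight. Any limit point $\mu_\kappa$ as $T\to\infty$ is stationary and satisfies $\mu_\kappa(2\cD g-|g|^2)\le\cI(\kappa)$. Replacing $g$ by a multiple and optimizing gives \eqref{eq:info}.
\end{proof}

\subsection{Reduction to Irreducible Potentials}\label{sec:red}

Call $U$ \emph{irreducible} if the matrices $\nabla^2U(x)$, $x\in\R^d$, have no common invariant subspace other than $\{0\}$ and $\R^d$. These matrices are symmetric, so in general $\R^d$ is an orthogonal sum of minimal invariant subspaces. Accordingly $U$ is a sum of irreducible potentials $U_j$ in separate variables. They inherit (A1), (A2) 1.\ and (A4) from $U$. The dynamics splits into independent factors, and $\lambda(\kappa)$ is the largest of their exponents. A quadratic factor has a negative exponent.

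\begin{lem}\label{lem:irr}
Let $U$ be irreducible and not quadratic, and let $\kappa\ge0$. Then the only non-zero subspace $E\subset\R^{2d}$ that is invariant under every $A_\kappa(x)$ is $\R^{2d}$.
\end{lem}

\begin{proof}
Let $P=\{p:(p,q)\in E\text{ for some }q\}$ and $P_0=\{q:(0,q)\in E\}$. Applying $A_\kappa(x)$ once and twice to $(p,q)\in E$ shows that $q\in P$ and $\nabla^2U(x)p\in P$. So $P$ is non-zero and invariant under the Hessians, whence $P=\R^d$. Applying $A_\kappa(x)-A_\kappa(y)$ shows that $P_0$ contains the range of $\nabla^2U(x)-\nabla^2U(y)$, so $P_0\ne\{0\}$. If $q\in P_0$, then $(q,0)=A_\kappa(x)(0,q)+\kappa(0,q)$ lies in $E$, and hence $\nabla^2U(x)q\in P_0$. Therefore $P_0=\R^d$ and $E=\R^{2d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $U$ be analytic, and suppose that $\liminf_{\kappa\to0}\lambda(\kappa)/\kappa<\infty$. We show that $2(U(X)-\min U)\sim\chi^2_d$. The hypothesis passes to each factor $U_j$. The conclusion holds for quadratic factors and is preserved by independent sums. So we may assume that $U$ is irreducible and not quadratic.

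\medskip\noindent\emph{Step 1: a regular invariant measure.}
Choose $\kappa_n\to0$ such that $\cI(\kappa_n)\le\cI<\infty$ and $\mu_{\kappa_n}$ converges weakly to some $\mu$. Then $\mu$ has $z$-marginal $\pi$, and $\mu(\cD g)^2\le\cI\mu(|g|^2)$ for $g\in C_c^\infty$. By \eqref{eq:gen}, $\mu(\cL_0\psi)=0$ for $\psi\in C_c^\infty$. The lifted Hamiltonian flow is complete and preserves $C_c^\infty$, so it preserves $\mu$.

Let $\nu_x$ and $\nu_z$ be the conditional laws of $\xi$ under $\mu$, given $x$ and given $z$ respectively. Invariance says that, for each $t$ and almost every $z$,
\begin{equation}\label{eq:inv}
\nu_{\Phi_t(z)}\text{ is the image of }\nu_z\text{ under the action of }D\Phi_t(z)\text{ on }\Sp .
\end{equation}

By the Riesz theorem there is $s\in L^2(\mu;\R^d)$ with $\mu(|s|^2)\le\cI$ and $\mu(\cD g)=-\mu(s\cdot g)$. Hence, for almost every $(x,\xi)$, the conditional law $m$ of $v$ has distributional gradient $(s-v)m$. A finite measure whose gradient is a finite measure is absolutely continuous, so $m$ has a density in $W^{1,1}(\R^d)$. We may therefore write
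$$
\mu=f(x,v,\xi)\,\pi_X(dx)\,\phi(v)dv\,\nu_x(d\xi),\qquad \nu_z=f(z,\cdot)\,\nu_x,
$$
where $f$ is weakly differentiable in $v$, with $\nabla_vf=sf$. In particular
\begin{equation}\label{eq:W11}
\iint|\nabla_vf(z,\xi)|\,\nu_x(d\xi)\,\pi(dz)\le\sqrt{\cI}.
\end{equation}
Call a line in $\R^{2d}$ a \emph{velocity line} if it is parallel to one of the axes $v_1,\dots,v_d$. By \eqref{eq:W11} and Fubini's theorem, on almost every velocity line the map $z\mapsto f(z,\cdot)\in L^1(\nu_x)$ has a locally absolutely continuous version. On such a line $\nu_z$ is continuous in total variation, and $\nu_z\ll\nu_x$ at every point.

\medskip\noindent\emph{Step 2: for almost every $x$, the measure $\nu_x$ charges no proper subspace.}
Suppose otherwise. Let $k<2d$ be the least integer such that $\nu_x$ charges a $k$-dimensional subspace for a non-null set of $x$. For almost every $x$, two such subspaces meet in a $\nu_x$-null set. So there are countably many, and by the Lusin--Novikov theorem we can list them measurably as $E_1(x),E_2(x),\dots$. The measure
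$$
\tilde\mu(dz,dE)=\pi(dz)\sum_j\nu_z(E_j(x))\,\delta_{E_j(x)}(dE)
$$
is finite and non-zero. The list includes every $k$-dimensional subspace charged by $\nu_z$. By \eqref{eq:inv}, $\tilde\mu$ is therefore invariant under the continuous flow $(z,E)\mapsto(\Phi_t(z),D\Phi_t(z)E)$.

Choose $j$ and $r$ such that $\Gamma=\{(z,E_j(x)):|z|\le r\}$ has positive mass. The flow acts strongly continuously on $L^1(\tilde\mu)$, so for small $t$ the set $\Gamma$ meets its preimage in a set of positive mass. Thus there is $t_0>0$ such that, for every $t\in(0,t_0)$,
\begin{equation}\label{eq:rel}
D\Phi_t(z)E_j(x)=E_j(x_t)\quad\text{on a non-null subset of }\{|z|\le r\}.
\end{equation}

We now take the endpoint $x_t$ as a variable. Let $\zeta$ and $M$ solve, on $[0,1]$,
$$
\zeta''=-t^2\nabla U(\zeta),\quad\zeta(0)=x,\quad\zeta'(0)=u,\qquad M'=tA_0(\zeta)M,\quad M(0)=I_{2d}.
$$
For $u=tv$ we have $\zeta(1)=x_t$ and $M(1)=D\Phi_t(z)$. Both are analytic in $(t,u)$, and at $t=0$ they equal $x+u$ and $I_{2d}$. Decrease $t_0$ so that $t_0r\le1$ and the following holds for all $|x|\le r$. On $D=(-t_0,t_0)\times\{y:|y-x|<2\}$, the equation $\zeta(1)=y$ has a unique solution with $|u|<3$; this solution is analytic in $(t,y)$; and every $u$ with $|u|\le1$ occurs.

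By Fubini's theorem, fix $x$ such that the equality in \eqref{eq:rel} holds for a non-null set of $(t,v)$. Put $E=E_j(x)$ and $\Theta(t,y)=M(1)E$. This is an analytic map from $D$ to the Grassmannian, and $\Theta(t,y)=E_j(y)$ on a non-null subset of $D$. For a non-null set of $y$, the analytic map $t\mapsto\Theta(t,y)$ is thus constant on a non-null set, hence constant and equal to $\Theta(0,y)=E$. By analyticity, $\Theta\equiv E$ on $D$.

It follows that $D\Phi_t(x,v)E=E$ whenever $0<t<t_0$ and $|tv|<1$. Differentiating in $t$ gives $A_0(y)E\subset E$ for $y$ in an open set, and so for all $y$. This contradicts Lemma \ref{lem:irr}.

\medskip\noindent\emph{Step 3: an $L^1$ bound that is uniform in time.}
Let $\mu^{(2)}=\pi(dz)\nu_z(d\xi)\nu_z(d\xi')$. By \eqref{eq:inv} it is invariant under the flow that transports both directions. By Step 2, $\Omega(\xi,\xi')\ne0$ almost surely. With $a=\nabla H(z)\cdot\xi$ and $a'=\nabla H(z)\cdot\xi'$, define
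$$
R=\frac{aa'}{\Omega(\xi,\xi')},\qquad Y=\frac{a\xi'+a'\xi}{\Omega(\xi,\xi')}\in\R^{2d}.
$$
Neither changes when $\xi$ or $\xi'$ is rescaled. The linearized Hamiltonian flow preserves $a$, $a'$ and $\Omega$. So after time $t$ the value of $R$ is unchanged and $Y$ has become $D\Phi_t(z)Y$.

Let $[Y]_v$ denote the last $d$ components of $Y$. Since $a=\nabla U(x)\cdot p+v\cdot q$, the function $R$ is a polynomial of degree at most two in $v$, and $[Y]_v=\nabla_vR$. In the variable $v_i$ it has at most two intervals of monotonicity. Therefore
$$
\int_\R|\partial_{v_i}R|\,\Ind_{\{|R|\le K\}}\,dv_i\le4K\qquad(K>0).
$$
The density of $\mu^{(2)}$ with respect to $\pi_X(dx)\nu_x(d\xi)\nu_x(d\xi')dv$ is $F=\phi(v)f(z,\xi)f(z,\xi')$. For almost every value of the other variables, $F$ is integrable and locally absolutely continuous in $v_i$, so $\sup_{v_i}F\le\int|\partial_{v_i}F|\,dv_i$. By \eqref{eq:W11} and $\int f\,d\nu_x=1$, the total integral of $|\partial_{v_i}F|$ is at most $1+2\sqrt\cI$. Combining these bounds, summing over $i$ and using invariance, we obtain
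\begin{equation}\label{eq:L1}
\int\big|[D\Phi_t(z)Y]_v\big|\,\Ind_{\{|R|\le K\}}\,d\mu^{(2)}\le4dK\big(1+2\sqrt\cI\big)\qquad\text{for all }t .
\end{equation}

\medskip\noindent\emph{Step 4: the mean action is constant.}
Let $G(z)=H(z)-x\cdot\nabla U(x)$ and $\bar G_t=t^{-1}\int_0^tG\circ\Phi_u\,du$. For $(p_t,q_t)=D\Phi_t(z)Y$ we have
$$
\frac{d}{dt}(x_t\cdot q_t)=v_t\cdot q_t-x_t\cdot\nabla^2U(x_t)p_t=\nabla G(\Phi_t(z))\cdot(p_t,q_t).
$$
Integrating gives
\begin{equation}\label{eq:action}
\nabla\bar G_t(z)\cdot Y=\frac1t\Big(x_t\cdot[D\Phi_t(z)Y]_v-x\cdot[Y]_v\Big).
\end{equation}
For $\ell\in\Sp$ set
$$
N_K(z,\ell)=\iint\big(1\wedge|\ell\cdot Y|\big)\big(1-|R|/K\big)_+\,\nu_z(d\xi)\nu_z(d\xi'),\qquad n_K(z)=\min_{\ell\in\Sp}N_K(z,\ell).
$$
The set $\{H\le K\}$ is compact and invariant, so \eqref{eq:L1} and \eqref{eq:action} give
\begin{equation}\label{eq:grad}
\int_{\{H\le K\}}n_K\,|\nabla\bar G_t|\,d\pi\le\frac{C_K}{t}.
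\end{equation}

Consider a velocity line on which Steps 1 and 2 apply and $\nabla U(x)\ne0$. Almost every velocity line qualifies. Let $S$ be a compact segment of it. We claim that $\inf_Sn_K>0$ for large $K$.

Fix $z\in S$ and $\ell\in\Sp$. For $\nu_z$-almost every $\xi$, both $a$ and $\ell\cdot\xi$ are non-zero. The linear form $\xi'\mapsto a\,\ell\cdot\xi'+a'\,\ell\cdot\xi$ is then non-zero, since its value at $\xi'=\xi$ is $2a\,\ell\cdot\xi$. Hence $\ell\cdot Y\ne0$ almost surely, and $N_K(z,\ell)$ increases with $K$ to a positive limit. Each $N_K$ is continuous on $S\times\Sp$, by dominated convergence and the continuity of $\nu_z$ in total variation. The claim follows by compactness.

Now sum \eqref{eq:grad} over $t=j^2$, $j\ge1$, for each integer $K$, and apply Fubini's theorem. With the claim, this shows that $\int_S|\nabla\bar G_{j^2}|\to0$ for every compact segment $S$ of almost every velocity line. So the oscillation of $\bar G_{j^2}$ on $S$ tends to zero.

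By Birkhoff's theorem, $\bar G_t$ converges almost everywhere to a locally bounded invariant function $\bar G$. We have shown that $\bar G$ is essentially constant on almost every velocity line, so it is a function of $x$ alone. Invariance now reads $v\cdot\nabla_x\bar G=0$ in the sense of distributions. Therefore $\bar G$ equals a constant $c_*$ almost everywhere.

\medskip\noindent\emph{Step 5: the law of the potential energy.}
Along the flow, $G-(U-|v|^2/2)=\frac{d}{dt}(x_t\cdot v_t)$, and orbits are bounded. So $c_*$ is also the time average of $U-|v|^2/2$. For $\beta>1$ this function is integrable under the invariant probability $\pi_\beta\propto e^{-\beta H}$, and hence $\pi_\beta(U)=c_*+d/(2\beta)$. Since $\pi_\beta(U)=-\frac{d}{d\beta}\log\int e^{-\beta U}dx$, integration from $\beta=1$ gives
$$
\E\big[e^{-(\beta-1)(U(X)-c_*)}\big]=\beta^{-d/2}\qquad(\beta\ge1).
$$
Thus $2(U(X)-c_*)\sim\chi_d^2$. Comparing supports gives $c_*=\min U$. \qed

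\subsection{Proof of Theorem \ref{thm:rate}}

We use the KAM theorem in the smooth form due to P\"oschel \cite{Pos}, applied to the Birkhoff normal form. Under (A3), every neighbourhood of $(x_*,0)$ contains an open set with $C^\infty$ coordinates $(\theta,w)\in\mathbb{T}^d\times W$, where $W\subset\R^d$ is open, such that Hamilton's equations are
$$
\dot\theta=w,\qquad\dot w=0
$$
whenever $w$ belongs to a certain set $\mathsf{C}\subset W$ of positive Lebesgue measure. We choose the neighbourhood so that $\nabla^2U\succeq cI_d$ on it.

Replace $\mathsf{C}$ by a compact subset of positive measure whose elements are density points of $\mathsf{C}$ with rationally independent entries. The flow is minimal on each of the remaining tori, so $H$ is constant on each. A smooth function that vanishes on a set vanishes to infinite order at its density points. Hence, for $w$ within a small distance $\epsilon$ of $\mathsf{C}$,
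\begin{equation}\label{eq:flat}
\dot\theta-w,\ \ \dot w,\ \ \partial_\theta H\ \text{ and their first derivatives are }O(\epsilon^3).
\end{equation}
Let $\chi(w)\in[0,1]$ equal one on $\mathsf{C}$ and vanish at distance $\epsilon$ from it, with derivatives of order $k$ bounded by $C\epsilon^{-k}$. Then $\pi(\chi)\ge c_0>0$, uniformly in $\epsilon$. Let $\mu=\mu_\kappa$ be the law in Lemma \ref{lem:info}. We take $\epsilon=L\kappa^{1/3}$, with $L\ge1$ to be fixed and $\kappa$ small.

\medskip\noindent\emph{Step 1: concentration near a hyperplane.}
Let $a,b\in\R^d$ be the $w$- and $\theta$-components of the tangent vector $\xi$. Define
$$
D=|a|^2+\epsilon^2|b|^2,\qquad r=\frac{\epsilon^2|b|^2}{D}\in[0,1],\qquad \psi=\chi\,\frac{\epsilon\,a\cdot b}{D}.
$$
For $\xi\in\Sp$ we have $D\ge c\epsilon^2$, so the derivatives of $\psi$ of order $k\le2$ in $(z,\xi)$ are $O(\epsilon^{-k})$. Stationarity and \eqref{eq:gen} give $|\mu(\cL_0\psi)|\le C\kappa\epsilon^{-2}$.

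By \eqref{eq:flat}, the linearized flow satisfies $\dot a=O(\epsilon^3)$ and $\dot b=a+O(\epsilon^3)$ at $\xi\in\Sp$, and $\cL_0\chi=O(\epsilon^2)$. Therefore
$$
\cL_0\psi=\epsilon\chi\Big(\frac{|a|^2}{D}-\frac{2\epsilon^2(a\cdot b)^2}{D^2}\Big)+O(\epsilon^2)\ge\epsilon\chi(1-3r)-C\epsilon^2 ,
$$
and so $\mu(\chi(1-3r))\le C\epsilon+CL^{-3}$. Fix $L$ so that the right side is at most $c_0/4$ for small $\kappa$. Then $\mu(\chi r)\ge\mu(\chi)/4$, and hence $\mu(\chi\Ind_{\{r\ge1/8\}})\ge c_0/8$. Where $r\ge1/8$ we have $|a|\le C\epsilon$, so $|\nabla H\cdot\xi|\le C\epsilon$ by \eqref{eq:flat}. Thus
\begin{equation}\label{eq:slab}
\mu\big(\chi\,\Ind_{\{|\nabla H\cdot\xi|\le C\epsilon\}}\big)\ge c_0/8 .
\end{equation}

\medskip\noindent\emph{Step 2: the velocity component is rarely small.}
Regard $p\cdot q$ as a function on $\Sp$. On the support of $\chi$,
$$
\cL_0(p\cdot q)=|q|^2-p\cdot\nabla^2U(x)p-2(p\cdot q)\,\xi\cdot A_0(x)\xi\le-c
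$$
whenever $|q|\le2\eta_0$, for a small constant $\eta_0$. Let $\zeta(q)\in[0,1]$ be smooth, equal to one for $|q|\le\eta_0$ and to zero for $|q|\ge2\eta_0$. For $\kappa\le\eta\le\eta_0$, define $\psi'=-\chi\zeta\arctan(p\cdot q/\eta)$ on $\R^{2d}\times\Sp$. Then
$$
\cL_0\psi'\ge\frac{c}{\eta}\,\chi\,\Ind_{\{|q|\le\eta\}}-C,\qquad|\mu(\cL_0\psi')|\le C\kappa(\epsilon^{-2}+\eta^{-1})\le C,
$$
with constants independent of $\eta$. So $\mu(\chi\Ind_{\{|q|\le\eta\}})\le C\eta$. Fix $\eta$ such that this is at most $c_0/16$. With \eqref{eq:slab},
\begin{equation}\label{eq:slab2}
\mu\big(|\nabla H\cdot\xi|\le C\epsilon,\ |q|\ge\eta\big)\ge c_0/16 .
\end{equation}

\medskip\noindent\emph{Step 3: the information is large.}
Apply \eqref{eq:info} to $g=q\arctan(\nabla H\cdot\xi/\epsilon)$. We have $|g|\le2$ and
$$
\operatorname{div}_vg=\frac{\epsilon|q|^2}{\epsilon^2+(\nabla H\cdot\xi)^2}\ge0 .
$$
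By \eqref{eq:slab2}, $c/\epsilon\le\mu(\operatorname{div}_vg)\le2\sqrt{\cI(\kappa)}+2\sqrt d$. Hence $\cI(\kappa)\ge c\kappa^{-2/3}$ for small $\kappa$, which gives $\lambda(\kappa)\ge c\kappa^{1/3}$. \qed

\subsection{Proof of Theorem \ref{thm:couple}}

Project onto a factor of Section \ref{sec:red} that has a positive exponent. This can only decrease distances and meeting times, and it preserves the properties of the couplings stated in Section \ref{sec:coupling}. So we may assume that $U$ is irreducible and not quadratic. Write $\lambda=\lambda(\kappa)$ and $Q(z,\xi)=\xi\cdot A_\kappa(x)\xi$, so that $\log|J_t\xi_0|=\int_0^tQ(Z_s,\xi_s)ds$. The passage from the linearization to pairs of trajectories follows the ideas of \cite{BS}.

\begin{lem}\label{lem:all}
Every stationary law $\mu$ of the lifted process satisfies $\mu(Q)=\lambda$.
\end{lem}

\begin{proof}
Suppose not. The non-random multiplicative ergodic theorem \cite[Chapter III]{Kif} then provides a measurable family of non-zero proper subspaces $E(z)$, of constant dimension, such that $J_tE(Z_0)=E(Z_t)$ almost surely for each $t$ when $Z_0\sim\pi$. (Here $E(z)$ consists of the vectors whose growth rate from $z$ is almost surely less than $\lambda$.) Let $\tilde\mu$ be the law of $(Z_0,E(Z_0))$.

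The process $J_tE(Z_0)$ has finite variation and is adapted to both the forward and the reversed filtration. So \eqref{eq:fb} holds for test functions $g(z,E)$, and both stochastic integrals are centred. Thus $\tilde\mu(\cD g)=0$, which means that $v$ is standard Gaussian conditionally on $(x,E)$.

Next apply stationarity to $v_i\psi(x,E)$, with $\psi$ smooth and compactly supported, and average over $v$. This gives $\tilde\mu(\partial_{x_i}\psi-\psi\,\partial_iU)=0$, so $x$ has law $\pi_X$ conditionally on $E$. Therefore $E(Z_0)$ is independent of $Z_0$, and hence constant. It is then invariant under every $A_\kappa(x)$, contrary to Lemma \ref{lem:irr}.
\end{proof}

\noindent\emph{Proof of part 1.}
By absolute continuity it suffices to treat $(Z_0,\tilde Z_0)\sim\pi\otimes\pi$. Write $\tilde Z_t-Z_t=\varrho_t\xi_t$ with $\varrho_t>0$ and $\xi_t\in\Sp$. This difference solves the linear equation with matrix $\bar A=\int_0^1A_\kappa(x+u\varrho p)\,du$. Hence $\dot\varrho=\bar Q\varrho$, where $\bar Q=\xi\cdot\bar A\xi$. The Feller process $(Z,\xi,\varrho)$ extends to $\varrho=0$, where it is the lifted process. Both $\{\varrho=0\}$ and $\{\varrho>0\}$ are invariant.

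The time-averaged laws $m_T$ of this process are tight, and $\bar Q$ is uniformly integrable under them by (A4) 1. Let $m$ be a limit point as $T\to\infty$. It is stationary, and we must show that $m(\varrho=0)=0$.

For $r>0$, the function $\Psi=\log(\varrho/(r+\varrho))$ is negative, is integrable at time zero, and satisfies $\dot\Psi=\bar Qr/(r+\varrho)$. Thus $m_T(\bar Qr/(r+\varrho))\le\E|\Psi_0|/T$, and so $m(\bar Qr/(r+\varrho))\le0$. Letting $r\to0$ and using Lemma \ref{lem:all} gives $\lambda\,m(\varrho=0)\le0$. \qed

\medskip\noindent\emph{Proof of part 2.}
For small $\eta>0$ and a large constant $C$, the function $\sV=H+\eta\,x\cdot v+C$ is at least one and is comparable to $1+|z|^2$. By (A4) 2., $\cL_\kappa\sV\le-c_1\sV+C$ for some $c_1>0$. So
\begin{equation}\label{eq:drift}
\E_z\sV(Z_t)\le e^{-c_1t}\sV(z)+C_1 .
\end{equation}
Consider initial laws of the lifted process with $\E\sV(Z_0)\le1+C_1$. Their time averages are tight, and every limit point as $T\to\infty$ is stationary. Since $Q$ is bounded and continuous, Lemma \ref{lem:all} gives $T^{-1}\E\log|J_T\xi_0|\to\lambda$ uniformly over these laws. A process started at $z$ has such a law after time $c_1^{-1}\log\sV(z)$. Hence, for all $T$, $z$ and $\xi\in\Sp$,
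\begin{equation}\label{eq:grow}
\E_z\log|J_T\xi|\ge\lambda T/2-C_2\log\sV(z)-C_2 .
\end{equation}

Let $\delta_n=\tilde Z^l_n-Z^l_n$. Then $\delta_{n+1}=M_n\delta_n+\varepsilon_n$, where $M_n$ is a product of $2^l$ matrices $I_{2d}+O(\Delta_l)$ and $\varepsilon_n$ is the difference of the noises in the last step. Fix an integer $T$, and call a block of $T$ units of time \emph{regular} if $|\varepsilon_n|\le\Delta_l^{1/3}$ throughout it. By Gaussian tails, a block fails to be regular with probability at most $CT\Delta_l$. There is $C_3$, independent of $T$, such that for large $l$, on a regular block with $|\delta_0|\ge\Delta_l^{1/4}$,
\begin{equation}\label{eq:lower}
|\delta_n|\ge e^{-C_3T}|\delta_0|\qquad(n\le T).
\end{equation}
Set $b=\max(C_2,2C_3/c_1)$ and $\mathsf{K}=\{\sV\le e^{c_1T}\}$. For $\gamma\in(0,1/(2b)]$ put $W_n=\sV(Z_n^l)^{b\gamma}|\delta_n|^{-\gamma}$. We claim that, for suitable $T$ and $\gamma$, all large $l$, and all initial states with $|\delta_0|\ge\Delta_l^{1/4}$,
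\begin{equation}\label{eq:super}
\E[W_T;\ \text{regular}]\le W_0+C\sV(Z^l_0).
\end{equation}
We distinguish three cases.

First let $Z^l_0\notin\mathsf{K}$. The drift is globally Lipschitz, so the mean-square error of the scheme at time $T$ is $o(1)(1+|z|^2)$, uniformly in the initial state $z$. With \eqref{eq:drift} this gives, for large $l$ and every $z$,
\begin{equation}\label{eq:drift2}
K_l^T\sV(z)\le2e^{-c_1T}\sV(z)+C_1 .
\end{equation}
For large $T$ and $z\notin\mathsf{K}$ the right side is at most $e^{-c_1T/2}\sV(z)$. Jensen's inequality, \eqref{eq:lower} and the choice of $b$ then give $\E[W_T;\text{regular}]\le W_0$.

Next let $Z_0^l\in\mathsf{K}$ and let $\delta_0$ be small. Put $N=b\log(\sV(Z_T)/\sV(z))-\log|J_T\xi|$. By \eqref{eq:drift} and \eqref{eq:grow}, on $\mathsf{K}\times\Sp$ we have
$$
\E_zN\le b\log(1+C_1)+C_2-\lambda T/2\le-1
$$
once $T$ is large. Fix such a $T$. The variable $N$ is bounded below and has an exponential moment, uniformly on $\mathsf{K}\times\Sp$. So we can fix $\gamma\le1$ with $\E_ze^{\gamma N}\le1-\gamma/2$ there. Now let $l\to\infty$, $Z_0^l\to z\in\mathsf{K}$, $\Delta_l^{1/4}\le|\delta_0|\to0$ and $\delta_0/|\delta_0|\to\xi$. Then $(Z^l_T,\delta_T/|\delta_0|)$ converges in law to $(Z_T,J_T\xi)$. On regular blocks, $W_T/W_0$ is bounded in $L^2$ by \eqref{eq:lower} and \eqref{eq:drift2}. By compactness there is $r_0>0$ such that $\E[W_T;\text{regular}]\le W_0$ whenever $|\delta_0|\le r_0$ and $l$ is large.

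Finally, if $|\delta_0|>r_0$, then \eqref{eq:lower} and \eqref{eq:drift2} bound the left side of \eqref{eq:super} by $C\sV(Z_0^l)$. This proves the claim.

Iterate \eqref{eq:super} over $k$ blocks. Discard the path at the first irregular block, and stop it at the first block endpoint where $|\delta|<\Delta_l^{1/4}$. At such an endpoint $W\ge\Delta_l^{-\gamma/4}$. By \eqref{eq:lower}, the chains cannot meet before one of these two events. By \eqref{eq:drift2}, $\E\sV(Z^l_{jT})\le C\sV(Z^l_0)$ for all $j$. So Markov's inequality gives
$$
\PP\big(\tau_l\le kT\,\big|\,Z_0^l,\tilde Z_0^l\big)\le\Delta_l^{\gamma/4}\big(W_0+Ck\sV(Z^l_0)\big)+Ck\Delta_l .
$$
The variables $W_0$ and $\sV(Z_0^l)$ are tight as $l\to\infty$, because $K_l(z,\cdot)$ converges weakly to a law with a density. Taking $k=\lceil\Delta_l^{-\gamma/8}\rceil$ proves the result with $\alpha=\gamma/8$. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

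Positivity at low friction is Theorem \ref{thm:main}. For high friction, let $Y$ be the stationary solution of $dY_s=-\nabla U(Y_s)ds+\sqrt2\,dB_s$. Let $M$ solve $\dot M_s=-\nabla^2U(Y_s)M_s$ with $M_0=I_d$. We first show that, for every $S>0$,
\begin{equation}\label{eq:od}
\limsup_{\kappa\to\infty}\kappa S\lambda(\kappa)\le\E\log\|M_S\| .
\end{equation}
Use the time $s=t/\kappa$ and the variables $p$ and $y=p+q/\kappa$. The linearized equation becomes
$$
y'=-\nabla^2U(X_{\kappa s})p,\qquad p'=\kappa^2(y-p).
$$
Let $\|\cdot\|_*$ be the operator norm associated with $\max(|y|,|p|)$. Then $\log\|J_{\kappa S}\|_*\le\int_0^S\|\nabla^2U(X_{\kappa s})\|ds$, and this bound is uniformly integrable by stationarity. The Smoluchowski--Kramers limit \cite{Pav}, with localization, says that $(X_{\kappa s})_{s\le S}$ converges in law to $Y$. Along uniformly convergent paths, and for initial vectors of norm one, $|p_s-y_s|\le2e^{-\kappa^2s}+C\kappa^{-2}$. So $y_S$ and $p_S$ both converge to $M_Sy_0$, and $\|J_{\kappa S}\|_*$ converges in law to $\|M_S\|$. Subadditivity gives $\kappa S\lambda(\kappa)\le\E\log\|J_{\kappa S}\|_*$, and \eqref{eq:od} follows from the reverse Fatou lemma.

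It remains to find $S$ with $\E\log\|M_S\|<0$. For logistic regression this is immediate from strong convexity.

For the double well, $\nabla^2U(x)\succeq(|x|^2-1)I_d$, so $\E\log\|M_S\|\le S(1-\E|Y_0|^2)$. The density of $r=|Y_0|^2$ is proportional to $r^{d/2-1}e^{-(r-1)^2/4}$ on $(0,\infty)$, and its mean exceeds one when $d\ge2$. The case $d=1$ is a Ginzburg--Landau model with one site.

For the Ginzburg--Landau model the off-diagonal entries of $\nabla^2U$ are non-positive, so the entries of $M_S$ are non-negative. The Hessian is bounded below, so $M_S$ is bounded for each $S$. Integration by parts in the initial point gives
$$
\E(M_S)_{ij}=\E\big[(Y_S)_i\,\partial_jU(Y_0)\big].
$$
The process $Y$ is reversible and ergodic, so as $S\to\infty$ this tends to $\pi_X(x_i)\pi_X(\partial_jU)=0$. Hence $\E\|M_S\|\to0$, and Jensen's inequality completes the proof. \qed

\end{document}
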